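# GAUSSIAN APPROXIMATION AND SMALL DEVIATIONS FOR THE ISOTROPE DISCREPANCY IN THE PLANE

Claude

*Autonomous unpublished manuscript*

> Let $\mu_n$ be the empirical distribution of an i.i.d. sample from a planar distribution $\mu$ with a bounded density of compact support, and let $D_n$ be the supremum of $|\mu_n-\mu|$ over all convex sets. We construct a Kiefer process which approximates $n(\mu_n-\mu)$, uniformly over convex sets, with almost sure error $O(n^{3/8})$, and we prove that no coupling achieves a smaller order. The small ball exponent of the Gaussian limit is $8$, and $\liminf n^{1/2}(\log\log n)^{1/8}D_n$ is almost surely a positive finite constant. For the uniform distribution on a square and large $n$, $-\log\mathbb P(D_n\le t)$ has order $n\log(1+n^{-5}t^{-8})$ for all $t$ between twice the least possible discrepancy and a small multiple of $n^{-1/2}$. The coupling also applies in $\mathbb R^k$, under a boundary condition and a bracketing condition on the class of sets.

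*Key words and phrases.* Isotrope discrepancy, convex sets, strong approximation, Kiefer process, small deviations, Chung's law of the iterated logarithm.

## 1. Introduction and main results

Let $X_1,X_2,\dots$ be independent random points of $\mathbb R^k$ with common distribution $\mu$. Write $[x]$ for the unit mass at $x$, and put $\mu_n=n^{-1}\sum_{i\le n}[X_i]$. For a set function $\nu$ and a class $\mathscr A$ of Borel sets let
$$\|\nu\|_{\mathscr A}=\sup_{A\in\mathscr A}|\nu(A)|.$$
The subscript is omitted for the class of all convex Borel sets, so that $D_n=\|\mu_n-\mu\|$ is the isotrope discrepancy. Throughout we assume that
$$\mu\text{ has a density } f\le R\text{ which vanishes outside }[0,1)^k. \tag{1}$$
For convex sets this covers, by affine invariance, every bounded density of compact support.

For the uniform distribution and $k\ge4$, Stute (1977) showed that $D_n$ has order $n^{-2/(k+1)}$ up to logarithmic factors. The law of the iterated logarithm therefore fails, and by Dudley (1982) it also fails for $k=3$. In the plane it holds (Philipp (1973)), and so does the central limit theorem (Bolthausen (1978)). The limit is the *$\mu$-bridge* $G$, the centered Gaussian process with covariance $\mu(A\cap B)-\mu(A)\mu(B)$. We always take a version which is continuous, on the class considered, for the distance $\mu(A\triangle B)$.

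Well chosen points in the plane do much better than random ones. Let $d_n$ be the least isotrope discrepancy of $n$ points of the unit square with respect to the uniform distribution. Schmidt (1975) and Beck (1988) proved that
$$cn^{-2/3}\le d_n\le Cn^{-2/3}(\log n)^4 .$$
This leaves two questions. To what precision is the planar empirical process Gaussian? How likely is a sample to have a discrepancy between the typical order $n^{-1/2}$ and $d_n$?

The strongest form of the first question asks for approximation by a *Kiefer process*, that is, by the partial sums $K_n$ of a sequence of independent $\mu$-bridges. For convex sets, the general results of Dudley and Philipp (1983) and of Berthet and Mason (2006) improve on the error $n^{1/2}$ by a power of $\log n$.

For uniform $\mu$, Massart (1989) used the Komlós–Major–Tusnády construction to approximate $n(\mu_n-\mu)$, for each $n$ separately, within $n^{3/8}$ times a logarithmic factor. The usual passage to a Kiefer process loses a power of $n$. Blocks of length $m$ lead to the error $(n/m)^{1/2}m^{3/8}+m^{1/2}$, which is at best of order $n^{2/5}$. Our first theorem removes both this loss and the logarithm.

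A *bracket* of $\mu$-size $\delta$ is a family $\{A:A^-\subset A\subset A^+\}$ with $\mu(A^+\setminus A^-)\le\delta$.

**THEOREM 1.1.** *Let $k\ge2$, $0<\zeta<1$, and assume (1). Suppose that for some $L$ the class $\mathscr A$ has the following two properties.*

(2) *For every $r\ge 0$ and $A\in\mathscr A$, at most $L2^{(k-1)r}$ of the dyadic cubes of side $2^{-r}$ in $[0,1)^k$ meet both $A$ and its complement.*

(3) *For every $\delta\in(0,1]$, $\mathscr A$ is covered by at most $\exp(L\delta^{-\zeta})$ brackets of $\mu$-size $\delta$.*

*Put $\beta=\frac12-\frac{1-\zeta}{2k}$. Then $(X_i)$ and a Kiefer process $(K_n)$ can be defined on one probability space so that, for all $n$,*
$$\mathbb P\big(\|n(\mu_n-\mu)-K_n\|_{\mathscr A}>Cn^\beta\big)\le Cn^{-2}.$$
*In particular, for $k=2$ and the class of all convex sets,*
$$\|n(\mu_n-\mu)-K_n\|=O(n^{3/8})\qquad\text{almost surely.} \tag{4}$$

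For convex sets, (2) is the familiar count of boundary cells (cf. Stute (1977), Lemma 2.4). In the plane, (3) holds with $\zeta=\frac12$. Indeed, the compact convex subsets of the square have a Hausdorff $\delta$-net of cardinality $\exp(C\delta^{-1/2})$ (Bronshtein (1976)). The inner and outer parallel sets of the members of this net give brackets in which both $A^-$ and $A^+$ are convex.

Balls and half-spaces in $\mathbb R^k$ satisfy (3) for every $\zeta>0$. For them the error is $O(n^{1/2-1/(2k)+\varepsilon})$ for every $\varepsilon>0$. Massart's Kiefer approximation has the exponent $\frac12-\frac1{2(k+1)}$. By Beck (1985), the exponent $\frac12-\frac1{2k}$ cannot be lowered for balls and uniform $\mu$.

The next theorem shows that (4) is exact. It cannot be improved even by choosing the points after the Gaussian path has been seen.

**THEOREM 1.2.** *Let $k=2$ and assume (1). There is $c>0$ such that for every $n$, with probability at least $1-e^{-n}$,*
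$$\inf_{x_1,\dots,x_n\in[0,1)^2}\Big\|G-n^{-1/2}\sum_{i\le n}\big([x_i]-\mu\big)\Big\|\ge cn^{-1/8}.$$
*Consequently, for any $\mu$-bridges $G_n$ defined on the same space as $(X_i)$,*
$$\liminf_{n\to\infty} n^{-3/8}\,\|n(\mu_n-\mu)-n^{1/2}G_n\|\ge c\qquad\text{almost surely.}$$

The closest lower bounds known to us are Beck's for balls and those of Rio (1993) for lattice partial sums over sets with smooth boundaries.

Philipp's theorem describes the large values of $D_n$. The following result describes the small ones.

**THEOREM 1.3.** *Let $k=2$ and assume (1). For all sufficiently small $\varepsilon>0$,*
$$\exp(-C\varepsilon^{-8})\le\mathbb P(\|G\|\le\varepsilon)\le\exp(-c\varepsilon^{-8}). \tag{5}$$
*Moreover, there is a constant $\chi(\mu)\in(0,\infty)$ such that*
$$\liminf_{n\to\infty}\,n^{1/2}(\log\log n)^{1/8}D_n=\chi(\mu)\qquad\text{almost surely.} \tag{6}$$

For the one-dimensional Kolmogorov–Smirnov statistic the corresponding power of $\log\log n$ is $\frac12$ (Mogul'skii (1979)). Our last theorem answers the second question.

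**THEOREM 1.4.** *Let $\mu$ be uniform on the unit square. There are absolute constants $c,C>0$ such that, for all large $n$ and $2d_n\le t\le cn^{-1/2}$,*
$$c\,n\log\Big(1+\frac1{n^5t^8}\Big)\le-\log\mathbb P(D_n\le t)\le C\,n\log\Big(1+\frac1{n^5t^8}\Big). \tag{7}$$

Thus the Gaussian behavior (5) persists down to $t=n^{-5/8}$, which is also the precision of the best coupling. Below this point the cost per sample point grows only logarithmically in $n^{-5/8}/t$. We do not determine the order of $d_n$, and we do not prove that $\varepsilon^8\log\mathbb P(\|G\|\le\varepsilon)$ converges.

**REMARK.** Haar expansions were used for strong approximation by Koltchinskii (1994) and Rio (1994); see Cattaneo and Yu (2024) for recent work. Here every dyadic interval carries its own Skorokhod embedding, run on the clock given by the number of sample points in that interval. This couples all sample sizes at once. The lower bounds combine Schmidt's device of adding caps to a convex set with Beck's Fourier averaging over rigid motions, and then apply concentration of measure. Conditioning on small initial coefficients, as in Section 4, is a standard tool for small ball estimates (see Li and Shao (2001)).

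The letters $c,C$ denote positive constants which depend at most on $k,R,L,\zeta$ and may change from line to line. Outer probability is understood for suprema which are not measurable.

## 2. Proof of Theorem 1.1

We begin with a form of the classical chaining argument with brackets. It will be used throughout the paper.

**LEMMA 2.1.** *Let $m$ be a probability measure, $a,N\ge1$, $0<\zeta<1$, and $N^{-1/(1+\zeta)}\le\Delta\le\rho\le1$. Suppose that for each $\delta\in[\Delta,1]$ the class $\mathscr A$ is covered by at most $\exp(a\delta^{-\zeta})$ brackets of $m$-size $\delta$. Let $Z_i$ be finitely many independent centered random signed measures, and let $M_i$ be the total mass of the variation measure $|Z_i|$. Assume that for all measurable $B$ and all $A\in\mathscr A$,*
$$\sum_i\mathbb E\big(e^{M_i}|Z_i|(B)\big)\le aNm(B),\qquad \sum_i\mathbb E\big(e^{M_i}|Z_i(A)|\big)\le aN\rho. \tag{8}$$
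*Then $Z=\sum_iZ_i$ satisfies, for $u\ge1$ and with $C=C(a,\zeta)$,*
$$\mathbb P\Big(\|Z\|_{\mathscr A}>Cu\big(N^{1/2}\rho^{(1-\zeta)/2}+N\Delta\big)\Big)\le\exp(-u\rho^{-\zeta}).$$
*If $\Delta=N^{-1/(1+\zeta)}$, the term $N\Delta$ may be omitted.*

PROOF. For $|\lambda|\le\frac12$ we have $e^{\lambda y}\le1+\lambda y+\lambda^2|y|e^{|y|}$. Hence independent centered variables $y_i$ with $\sum\mathbb E|y_i|e^{|y_i|}\le V$ satisfy
$$\mathbb P\Big(\Big|\sum y_i\Big|>2\sqrt{Vh}+4h\Big)\le2e^{-h},\qquad h>0. \tag{9}$$
Similarly, the inequality $e^y\le1+ye^y$ and (8) give
$$\mathbb P\big(|Z|(B)>aNm(B)+h\big)\le e^{-h}. \tag{10}$$

Put $\delta_s=2^{-s}\rho$, and let $S$ be the last index with $\delta_S\ge\Delta$. For $s\le S$, fix a cover by brackets of size $\delta_s$, and choose one member of $\mathscr A$ from each bracket which contains one. Let $A_s$ be the member chosen from a bracket containing $A$. Then $m(A_s\triangle A_{s-1})\le3\delta_s$ and
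$$|Z(A)|\le|Z(A_0)|+\sum_{s=1}^S|Z(A_s)-Z(A_{s-1})|+|Z|(B),$$
where $B$ is the difference $A^+\setminus A^-$ of the last bracket.

At step $s$ there are at most $\exp(2a\delta_s^{-\zeta})$ possible terms. By (8), each satisfies (9) with $V=3aN\delta_s$. Apply (9) with $h_s=C_1u\delta_s^{-\zeta}$, and (10) with $h_S$. If $C_1$ is large, the exceptional probabilities add up to at most $\exp(-u\rho^{-\zeta})$. The assertion follows from
$$\sum_s\sqrt{N\delta_sh_s}\le C\sqrt{uN}\,\rho^{(1-\zeta)/2},\qquad \sum_s h_s\le Cu\Delta^{-\zeta}\le CuN\Delta,\qquad \delta_S\le2\Delta.$$
Finally, if $\Delta=N^{-1/(1+\zeta)}$, then $N\Delta=N^{1/2}\Delta^{(1-\zeta)/2}\le N^{1/2}\rho^{(1-\zeta)/2}$. □

Next we move the problem to the unit interval. Write $|\cdot|$ for length, and $\mathscr D_j$ for the family of dyadic subintervals of $[0,1)$ of length $2^{-j}$. A set $A$ *cuts* an interval $I$ if $0<|A\cap I|<|I|$.

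**LEMMA 2.2.** *There is a Borel map $\Phi:[0,1)\to\mathbb R^k$ carrying Lebesgue measure to $\mu$ such that, under (2), each set $\Phi^{-1}(A)$, $A\in\mathscr A$, cuts at most $C2^{j(1-1/k)}$ members of $\mathscr D_j$.*

PROOF. Assign $[0,1)$ to the unit cube. Recursively, split the interval of a dyadic cube into consecutive intervals whose lengths are the $\mu$-masses of its children. A point $u$ then determines a nested sequence of cubes. Let $\Phi(u)$ be the common point of their closures. The image of Lebesgue measure is $\mu$. Since $\mu$ does not charge the boundaries of cubes, the preimage of each cube is its interval, up to a null set.

Let $r=\lceil j/k\rceil$, and call the cubes counted in (2) boundary cubes. Outside the boundary cubes of level $r$, the part of $A$ in the unit cube is a union of maximal dyadic cubes of level at most $r$. Each of these is the unit cube or a child of a boundary cube. Since $k\ge2$, there are at most $C2^{(k-1)r}$ of them.

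An interval cut by $\Phi^{-1}(A)$ must contain an endpoint of the interval of one of these cubes, or meet the interval of a boundary cube of level $r$. An interval of the latter kind has length at most $R2^{-j}$, and so meets at most $R+2$ members of $\mathscr D_j$. □

We identify $A$ with $\Phi^{-1}(A)$, and we shall take $X_i=\Phi(U_i)$ with $U_i$ uniform. For a dyadic interval $I$ with halves $I^-$ and $I^+$, put
$$h_I=1_{I^+}-1_{I^-},\qquad c_I(A)=|I|^{-1}\int_Ah_I .$$
Then $1_A-|A|=\sum_Ic_I(A)h_I$ in $L^2$, and $c_I(A)=0$ unless $A$ cuts $I$.

**LEMMA 2.3.** *Let $\eta_I$, $I\in\mathscr D_j$, be independent and centered, with $\mathbb Ee^{2|\eta_I|}\le a$. Under (2) and (3), for $u\ge1$ and with $C$ depending also on $a$,*
$$\mathbb P\Big(\Big\|\sum_{I\in\mathscr D_j}\eta_Ic_I\Big\|_{\mathscr A}>Cu2^{j\beta}\Big)\le\exp(-u2^{j\zeta/k}).$$

PROOF. The signed measure $Z_I=\eta_Ic_I$ has variation $|Z_I|(B)=|\eta_I|\,|B\cap I|/|I|$. By Lemma 2.2, (8) holds with $N=2^j$ and $\rho=2^{-j/k}$. Since $k>1+\zeta$, we may take $\Delta=N^{-1/(1+\zeta)}$. □

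For a standard Brownian motion $B$, put $\tau_0=0$ and
$$\tau_m=\inf\{s>\tau_{m-1}:|B(s)-B(\tau_{m-1})|=1\}.$$
The increments $B(\tau_m)-B(\tau_{m-1})$ are independent fair signs. The times $\tau_m-\tau_{m-1}$ are i.i.d., with mean one and a finite exponential moment.

**LEMMA 2.4.** *Let $N$ be a Poisson variable with mean $v\ge1$, independent of $B$. Then $\xi=B(\tau_N)-B(v)$ is centered, and $\mathbb E\exp(cv^{-1/4}|\xi|)\le C$.*

PROOF. We have $\xi=\int(1_{\{s\le\tau_N\}}-1_{\{s\le v\}})\,dB(s)$. This stochastic integral has the integrable quadratic variation $|\tau_N-v|$, so it is centered. The exponential supermartingale and the Cauchy–Schwarz inequality give
$$\mathbb Ee^{\lambda\xi}\le\big(\mathbb Ee^{2\lambda^2|\tau_N-v|}\big)^{1/2}.$$
For small $|\theta|$,
$$\mathbb Ee^{\theta(\tau_N-v)}=\exp\big(v\,\mathbb E(e^{\theta\tau_1}-1-\theta\tau_1)\big)\le e^{Cv\theta^2}.$$
Take $\lambda=\pm cv^{-1/4}$ and $\theta=\pm2\lambda^2$. □

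PROOF OF THEOREM 1.1. Attach to each dyadic interval $I$ an independent Brownian motion $B_I$, with stopping times $\tau_{I,m}$ as above. Send particles $1,2,\dots$ down the dyadic tree, starting at $[0,1)$. The $m$th particle to visit $I$ proceeds to $I^+$ or $I^-$ according to the sign of $B_I(\tau_{I,m})-B_I(\tau_{I,m-1})$. Let $U_i$ be the point determined by the path of particle $i$.

If finitely many particles are followed to a finite depth, each step reads a sign which has not been read before. Hence the $U_i$ are independent and uniform.

Let $N_I=N_I(n)$ be the number of $i\le n$ with $U_i\in I$. It depends only on the Brownian motions of the strict ancestors of $I$, and
$$N_{I^+}-N_{I^-}=B_I(\tau_{I,N_I}).$$
Let $\lambda_{J,i}$ be the uniform distribution on the member of $\mathscr D_J$ which contains $U_i$. For every $J\ge0$, the Haar expansion gives
$$n(\mu_n-\mu)=\sum_{j<J}\sum_{I\in\mathscr D_j}(N_{I^+}-N_{I^-})\,c_I+Y_J,\qquad Y_J=\sum_{i\le n}\big([U_i]-\lambda_{J,i}\big). \tag{11}$$
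Define
$$K_n=\sum_{j\ge0}\sum_{I\in\mathscr D_j}B_I(n2^{-j})\,c_I. \tag{12}$$

By Lemma 2.3, level $j$ of (12) has norm at most $Cn^{1/2}2^{j(\beta-1/2)}$, except with probability $\exp(-2^{j\zeta/k})$. So the series converges almost surely, uniformly on $\mathscr A$, and its sum is continuous. By Parseval's identity, the differences $K_n-K_{n-1}$ are independent $\mu$-bridges.

Fix $n\ge2$ and put $J=\lfloor\log_2n\rfloor$. We compare (11) and (12) in three parts.

*Fine Gaussian levels.* By the preceding estimate, the levels $j\ge J$ of (12) contribute at most $Cn^\beta$, except with probability $Cn^{-2}$.

*The empirical remainder.* The summands $Z_i$ of $Y_J$ are independent and centered, and $\mathbb E|Z_i|(B)=2|B|$. Almost surely $Z_i(A)=0$ unless $U_i$ lies in a member of $\mathscr D_J$ cut by $A$. Lemma 2.1, with $N=n$ and $\rho=n^{-1/k}$, gives $\|Y_J\|_{\mathscr A}\le Cn^\beta$ except with probability $\exp(-n^{\zeta/k})$.

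*Coarse levels.* Let $j<J$ and $v=n2^{-j}$. The difference at level $j$ is $\sum_{I\in\mathscr D_j}\xi_Ic_I$, where
$$\xi_I=B_I(\tau_{I,N_I(n)})-B_I(v).$$
Replace $N_I(n)$ by $N_I(\Pi)$, where $\Pi$ is an independent Poisson variable with mean $n$. The new counts at level $j$ are independent Poisson variables with mean $v$, and they are independent of the Brownian motions of that level. Lemmas 2.3 and 2.4 therefore apply. Conditioning on $\Pi=n$ multiplies probabilities by at most $C\sqrt n$.

Take $u_j=1+4\cdot2^{-j\zeta/k}\log n$. Except with probability $CJn^{-7/2}$, the coarse levels then contribute at most
$$C\sum_{j<J}u_j(n2^{-j})^{1/4}2^{j\beta}\le Cn^\beta+Cn^{1/4}(\log n)^2\max\big(1,n^{\beta-1/4-\zeta/k}\big)\le Cn^\beta .$$
Here we used $\beta>\frac14$, which holds because $k\ge2$ and $\zeta>0$.

This proves the probability bound, and (4) follows from the Borel–Cantelli lemma. □

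## 3. Proof of Theorem 1.2

From now on $k=2$. We construct a seminorm which is dominated by $\|\cdot\|$ and has strong concentration properties.

Let $T$ be the closed triangle with vertices $(\pm1,0)$ and $(0,1)$, with its base removed. Fix a nonzero $\varphi\in C_c^\infty(\mathbb R^2)$ which is the derivative, in the second variable, of another function in $C_c^\infty(\mathbb R^2)$. Put $\psi=1_T*\varphi$. Then $\psi\ne0$, since $\hat1_T\neq0$ almost everywhere.

For $0<\delta\le\frac14$ let $\sigma_\delta(x,y)=(\delta^{1/2}x,\delta y)$ and $T_\delta=\sigma_\delta T$. Let $g$ run over the proper rigid motions of the plane. We integrate with respect to $dg=dz\,d\theta$, where $z$ is the translation and $\theta$ the angle. This measure is both left and right invariant. For a finite signed measure $\nu$ on the unit square define
$$\psi_g=\psi\circ\sigma_\delta^{-1}\circ g^{-1},\qquad F_\delta(\nu)=\int|\nu(\psi_g)|\,dg .$$
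Note that
$$\nu(\psi_g)=\int\varphi(w)\,\nu\big(g(T_\delta+\sigma_\delta w)\big)\,dw. \tag{13}$$
We also use (13) to define $G(\psi_g)$. This is a centered Gaussian variable with variance $\mu(\psi_g^2)-\mu(\psi_g)^2$.

**LEMMA 3.1.** *Let $\nu$ be a finite signed measure on the unit square.*

(a) *Both $\int|\nu(gT_\delta)|\,dg$ and $F_\delta(\nu)$ are at most $C\delta^{1/2}\|\nu\|$. Almost surely the same is true of $G-\nu$, for all $\nu$ simultaneously.*

(b) *If $\nu$ has density $h$, then $F_\delta(\nu)^2\le C\int\nu(\psi_g)^2\,dg\le C\delta^{7/2}\int h^2$.*

(c) *If $\nu=\sum_ia_i([x_i']-[x_i])$ with $|x_i'-x_i|\le\delta$, then*
$$F_\delta(\nu)\le C\delta^{3/4}\Big(\sum_Qb_Q^2\Big)^{1/2},\qquad b_Q=\sum_{x_i\in Q}|a_i|\frac{|x_i'-x_i|}{\delta},$$
*where $Q$ runs over the squares of the grid of mesh $\delta$.*

PROOF. (a) Draw $m=\lfloor\delta^{-1/2}\rfloor$ consecutive chords of length $2\sqrt\delta$ in the unit circle. They subtend at most a half circle. Let $P$ be their convex hull, and erect on the chords, facing outwards, congruent copies $E_1,\dots,E_m$ of $T_\delta$.

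The base angle $\arctan\sqrt\delta$ of these triangles is smaller than the angle $\arcsin\sqrt\delta$ between a chord and the tangent at its endpoint. So the union of $P$ with any subfamily of the $E_i$ is convex. Comparing the subfamily on which $\nu(gE_i)$ is positive with the one on which it is negative, we get
$$\sum_{i\le m}|\nu(gE_i)|\le2\|\nu\|.$$
The left side vanishes outside a set of motions of bounded measure, and its integral is $m\int|\nu(gT_\delta)|\,dg$. This proves the first bound. The second follows from (13).

Only additivity on these polygons was used. For $G$ this holds almost surely for each $g$, and hence by continuity for all $g$.

(b) The inequality $F_\delta(\nu)^2\le C\int\nu(\psi_g)^2dg$ holds for every $\nu$ by the Cauchy–Schwarz inequality. The choice of $\varphi$ gives
$$|\hat\psi(a,b)|^2\le C|b|\,(1+|a|)^{-2}(1+|a|+|b|)^{-6}.$$
Also $\int_0^{2\pi}(1+s|\cos\theta|)^{-2}d\theta\le C/s$ for $s>0$. Hence, for $r>0$,
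$$\int_0^{2\pi}\delta^3\big|\hat\psi(\delta^{1/2}r\cos\theta,\delta r\sin\theta)\big|^2d\theta\le C\delta^3\,\frac{\delta r}{\delta^{1/2}r}\,(1+\delta r)^{-6}.$$
Plancherel's theorem in the variable $z$ now yields, for every $\nu$,
$$\int\nu(\psi_g)^2dg\le C\delta^{7/2}\int|\hat\nu(\xi)|^2(1+\delta|\xi|)^{-6}\,d\xi. \tag{14}$$
This implies (b).

(c) The Fourier transform of $e^{-|x|/\delta}$ is comparable to $\delta^2(1+\delta|\xi|)^{-3}$. So the right side of (14) is at most $C\delta^{-1/2}\int(\nu*e^{-|\cdot|/\delta})^2$. If $x_Q$ denotes the center of $Q$, then
$$|\nu*e^{-|\cdot|/\delta}(x)|\le C\sum_Qb_Qe^{-|x-x_Q|/\delta}.$$
By the Cauchy–Schwarz inequality, the square of this has integral at most $C\delta^2\sum_Q b_Q^2$. □

**LEMMA 3.2.** *There are $c_1,\delta_0>0$ such that, for $\delta\le\delta_0$ and every nonrandom finite signed measure $\nu$ on the square,*
$$\mathbb P\big(F_\delta(G-\nu)\le c_1\delta^{3/4}\big)\le\exp(-c\delta^{-2}).$$

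PROOF. Let $V(g)$ be the variance of $G(\psi_g)$. By (1), $V\le C\delta^{3/2}$. By Lemma 3.1(b), for small $\delta$,
$$\int V\,dg\ge2\pi\delta^{3/2}\int\psi^2-C\delta^{7/2}\ge c\delta^{3/2}.$$
Since $G$ is symmetric,
$$\mathbb EF_\delta(G-\nu)\ge\mathbb EF_\delta(G)=\sqrt{2/\pi}\int\sqrt V\,dg\ge c\,\frac{\int V\,dg}{\sup\sqrt V}\ge c\delta^{3/4}.$$

Now $F_\delta(G-\nu)$ is the supremum of the Gaussian variables $\int s(g)(G-\nu)(\psi_g)\,dg$ over functions $|s|\le1$. By duality in $L^2(\mu)$ and Lemma 3.1(b), their variances are at most
$$\sup\{F_\delta(h\mu)^2:\mu(h^2)\le1\}\le C\delta^{7/2}.$$
A Gaussian supremum whose variances are at most $\sigma^2$ falls more than $x$ below its mean with probability at most $e^{-x^2/2\sigma^2}$ (see Ledoux (2001)). The lemma follows. □

PROOF OF THEOREM 1.2. Let $b,q\ge1$ be constants to be chosen. Put $\delta=1/\lceil q\sqrt n\,\rceil$, and divide the square into $\delta^{-2}\le4q^2n$ grid squares.

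We round a given configuration $x_1,\dots,x_n$ with a precision adapted to its clusters. If a grid square $Q$ contains $N_Q\ge1$ points, divide it into $\lceil b\sqrt{N_Q}\,\rceil^2$ equal squares, and move each point to the center of its small square. Put $\alpha=n^{-1/2}\sum([x_i]-\mu)$, and let $\alpha'$ be the same expression for the rounded points. By Lemma 3.1(c),
$$F_\delta(\alpha-\alpha')\le C\delta^{3/4}\Big(\sum_Q\frac{N_Q}{b^2n}\Big)^{1/2}=\frac{C\delta^{3/4}}b .$$
Fix $b$ so that this is at most $\frac12c_1\delta^{3/4}$.

There are at most $\binom{\delta^{-2}+n}{n}\le(5eq^2)^n$ choices of the numbers $N_Q$. Given these, there are at most $(5eb^2)^{N_Q}$ unordered rounded configurations in each $Q$. Thus $\alpha'$ takes at most $(Cq^2)^n$ values.

By Lemma 3.2, all these values satisfy $F_\delta(G-\alpha')>c_1\delta^{3/4}$, except with probability $(Cq^2)^n\exp(-cq^2n)$. Choose $q$ so large that $\delta\le\delta_0$ and this probability is at most $e^{-n}$, for all $n$. Outside the exceptional event, Lemma 3.1(a) gives for every configuration
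$$\|G-\alpha\|\ge c\delta^{-1/2}F_\delta(G-\alpha)\ge c\delta^{1/4}\ge cn^{-1/8}.$$
The second assertion follows from the Borel–Cantelli lemma. □

## 4. Proof of Theorem 1.3

If $\|G\|\le\varepsilon$, then $F_\delta(G)\le C\delta^{1/2}\varepsilon$. The upper bound in (5) is therefore Lemma 3.2, with $\delta$ a large multiple of $\varepsilon^4$.

For the lower bound, use (12) to write
$$G=\sum_j2^{-j/2}\sum_{I\in\mathscr D_j}\gamma_Ic_I,$$
with independent standard normal variables $\gamma_I$. Let $E$ be the event that $|\gamma_I|\le2^{(j-J)/2}$ for all $j<J$ and $I\in\mathscr D_j$. Then
$$\mathbb P(E)\ge\prod_{j<J}\big(c2^{(j-J)/2}\big)^{2^j}\ge\exp(-C2^J). \tag{15}$$

Given $E$, the $\gamma_I$ remain independent and symmetric. Apply Lemma 2.3 at every level, with a constant $u$ so large that $\sum_j\exp(-u2^{j/4})\le\frac14$. With conditional probability at least $\frac34$,
$$\|G\|\le C\sum_{j<J}2^{-J/2}2^{3j/8}+C\sum_{j\ge J}2^{-j/8}\le C2^{-J/8}.$$
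Taking $2^J$ to be of order $\varepsilon^{-8}$, with a large constant, completes the proof of (5).

Changing finitely many $X_i$ changes $nD_n$ by a bounded amount. By the zero-one law, the limit inferior in (6) is therefore a constant in $[0,\infty]$. In view of (4), it remains to show that $\liminf n^{-1/2}(\log\log n)^{1/8}\|K_n\|$ is positive and finite.

*Positivity.* Put $N=2^r$ and $\varepsilon=a(\log r)^{-1/8}$, where $r$ is large. Cover $[N,2N]$ by at most $C\varepsilon^{-2}$ blocks of $\lceil\varepsilon^2N\rceil$ consecutive integers. Suppose that $\|K_n\|\le\varepsilon\sqrt N$ for some $n$ in the block with right endpoint $b\ge N$, and stop at the first such $n$.

By Markov's inequality, $\|K_b-K_n\|\le C\varepsilon\sqrt N$ with conditional probability at least $\frac12$. Since $b^{-1/2}K_b$ is a $\mu$-bridge, we obtain
$$\mathbb P\Big(\min_{N\le n\le2N}\|K_n\|\le\varepsilon\sqrt N\Big)\le C\varepsilon^{-2}\,\mathbb P(\|G\|\le C\varepsilon).$$
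By (5), this is summable in $r$ if $a$ is small. The Borel–Cantelli lemma gives positivity.

*Finiteness.* Put $n_r=2^{r^2}$. By (5), for a large $C$ and all large $r$, the independent events
$$\|K_{n_r}-K_{n_{r-1}}\|\le Cn_r^{1/2}(\log r)^{-1/8}$$
have probability at least $1/r$. Almost surely, infinitely many of them occur. The term $K_{n_{r-1}}$ is negligible, because
$$\sum_r n_r^{-1/2}(\log r)^{1/8}\,\mathbb E\|K_{n_{r-1}}\|<\infty .$$
Since $\log\log n_r\sim2\log r$, this proves finiteness, and hence (6). □

## 5. Proof of Theorem 1.4

In this section $\mu$ is uniform on the square and $n$ is large. Put
$$\varepsilon=t\sqrt n,\qquad \Lambda=n^{-5}t^{-8}=\varepsilon^{-8}/n .$$
The first lemma bounds the probability from above. Its proof shows that every scale between $\varepsilon^4$ and $n^{-1/2}$ costs a factor $e^{-cn}$.

**LEMMA 5.1.** *If $n^{-2/3}\le t\le cn^{-1/2}$, then $\mathbb P(D_n\le t)\le\exp(-cn\log(1+\Lambda))$.*

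PROOF. Let $a_0$ and $b_0$ be large integers, to be fixed below. Consider powers of two
$$\tfrac14\ge\delta_1>\dots>\delta_J\ge a_0\varepsilon^4,\qquad\delta_{j+1}=2^{-b_0}\delta_j,$$
and put $\kappa=\lceil100n\delta_1^2\rceil$. We first prove that, if $J=1$ or $\kappa=1$,
$$\mathbb P(D_n\le t)\le(16n\delta_1^2/\kappa)^{n/2}+\big(Ce^{-cn/\kappa}\big)^J. \tag{16}$$

In each dyadic square of side $2\delta_1$, select the first $\kappa$ sample points which fall there, or all of them if there are fewer. Let $\mathcal S$ be the set of selected indices. At any time, the squares which are already full have total area at most $4n\delta_1^2/\kappa$. A union bound over the rejected indices shows that $\mathbb P(|\mathcal S|<n/2)$ is at most the first term in (16).

Let $\omega_{ij}$ be the binary digit with place value $\delta_j$ in the first coordinate of $X_i$. The set $\mathcal S$ does not depend on these digits. Condition on everything except the $\omega_{ij}$ with $i\in\mathcal S$, and assume $|\mathcal S|\ge n/2$. The remaining digits are independent and fair.

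Reveal them in the order $j=1,\dots,J$. Call a choice of the first $j$ blocks *viable* if it has a completion with $D_n\le t$. For (16), it suffices to show that a viable choice of $j-1$ blocks stays viable at step $j$ with probability at most $Ce^{-cn/\kappa}$.

Fix such a choice, and put $\delta=\delta_j$ and $w=n\delta^{3/2}$. Our assumptions imply
$$w\ge1,\qquad \delta^{1/2}nt\le a_0^{-1/4}\sqrt w. \tag{17}$$
Let $y_i$ be the $i$th point with all unrevealed digits set to zero. For $i\in\mathcal S$ put $y_i'=y_i+(\delta,0)$. For $\omega\in\mathbb R^{\mathcal S}$ define
$$H(\omega)=F_\delta\Big(\sum_{i\le n}[y_i]-n\mu+\sum_{i\in\mathcal S}\omega_i\big([y_i']-[y_i]\big)\Big).$$
This function is convex. By Lemma 3.1(c), its Euclidean Lipschitz constant is at most $C\delta^{3/4}\sqrt\kappa$.

*A viable block makes $H$ small.* If $j<J$, then $\kappa=1$, and the later digits move each selected point by at most $2^{1-b_0}\delta$. If $j=J$, there are no later digits. In both cases, Lemma 3.1(a), (c) and (17) show that every viable $\omega\in\{0,1\}^{\mathcal S}$ satisfies
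$$H(\omega)\le C\big(a_0^{-1/4}+2^{-b_0}\big)\sqrt w. \tag{18}$$

*The mean of $H$ is large.* By symmetry and Khintchine's inequality,
$$\mathbb EH\ge c\int\sqrt V\,dg,\qquad V(g)=\sum_{i\in\mathcal S}\big(\psi_g(y_i')-\psi_g(y_i)\big)^2 .$$
A change of variables gives
$$\int V\,dg=|\mathcal S|\,\delta^{3/2}\int_0^{2\pi}\big\|\psi\big(\cdot+(\sqrt\delta\cos\theta,\sin\theta)\big)-\psi\big\|_{L^2}^2\,d\theta\ge c_2w.$$
The last step holds because the $L^2$ distance from $\psi$ to its translates by vectors of length between $\frac12$ and $1$ is bounded below.

We must also rule out that this integral comes from a small set of motions. Let $(x_i)$ be a completion of the first $j-1$ blocks with discrepancy at most $t$. Each $x_i$, $i\in\mathcal S$, is within $2\delta$ of $y_i$ and of $y_i'$. Hence $V(g)$ is at most $C$ times the number of $x_i$ in $g\sigma_\delta W$, where $W$ is a fixed large square. Cover $W$ by a fixed number of translates of $T$. Lemma 3.1(a) and (17) then give, for a suitable constant $C_2$,
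$$\int(V-C_2w)_+\,dg\le C\delta^{1/2}nt\le Ca_0^{-1/4}w.$$
For large $a_0$ it follows that $\int\min(V,C_2w)\,dg\ge\frac12c_2w$. Since $\sqrt V\ge\min(V,C_2w)/\sqrt{C_2w}$, we conclude that $\mathbb EH\ge c_3\sqrt w$, with $c_3$ independent of $a_0$ and $b_0$.

Fix $a_0$ and $b_0$ so that the right side of (18) is at most $\frac12c_3\sqrt w$. By Talagrand's inequality, a convex function of independent fair bits with Lipschitz constant $\sigma$ deviates from its mean by $x$ or more with probability at most $Ce^{-cx^2/\sigma^2}$ (Talagrand (1988); see also Ledoux (2001)). So (18) has probability at most $Ce^{-cn/\kappa}$. This proves (16).

It remains to choose the scales. Let $\Lambda_0$ be a large constant.

If $\Lambda\le\Lambda_0$, take $J=1$ and $a_0\varepsilon^4\le\delta_1<2a_0\varepsilon^4$. Both $n$ and $n/\kappa$ are then at least $c\varepsilon^{-8}$. For small $\varepsilon$, the bound (16) is at most $\exp(-c\varepsilon^{-8})=\exp(-cn\Lambda)$.

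If $\Lambda>\Lambda_0$, let $\delta_1$ be the largest power of two not exceeding $n^{-1/2}\Lambda^{-1/4}$. Then $\kappa=1$. Since $\varepsilon^4=n^{-1/2}\Lambda^{-1/2}$, we can take $J\ge c\log\Lambda$. The bound (16) is then at most $\Lambda^{-cn}$. □

The next two lemmas bound the probability from below, on either side of $t=n^{-5/8}$.

**LEMMA 5.2.** *If $J\ge0$ is an integer and $2^J\le n$, then*
$$\mathbb P(D_n\le C_3n^{-1/2}2^{-J/8})\ge\exp(-C2^J).$$

PROOF. We work on the unit interval, as in Section 2. Put $v=n2^{-J}\ge1$. Define a law $\mathbb Q$ for $(U_1,\dots,U_n)$ level by level. For $j<J$, the points in each $I\in\mathscr D_j$ choose their halves by fair coins, conditioned on
$$|N_{I^+}-N_{I^-}|\le\sqrt v .$$
From level $J$ on, the coins are not conditioned.

By induction, $|N_I-n|I||\le\sqrt v$ at all levels $j\le J$, and hence $N_I\le2n|I|$. So each conditioning event at level $j$ has probability at least $c2^{(j-J)/2}$. As in (15), we get $d\mathbb Q/d\mathbb P\le\exp(C2^J)$.

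Now consider (11) under $\mathbb Q$. Given the preceding levels, the differences $N_{I^+}-N_{I^-}$ at level $j<J$ are independent, symmetric and bounded by $\sqrt v$. By Lemma 2.3, these levels contribute at most $C\sqrt v\,2^{3J/8}$, with probability at least $\frac34$.

Given the members of $\mathscr D_J$ which contain the points, the summands of $Y_J$ are independent and centered. Since $N_I\le2n|I|$, they satisfy (8) with $N=n$ and $\rho=2^{-J/2}$. Thus $\|Y_J\|\le C\sqrt n\,2^{-J/8}$ with probability at least $\frac34$.

Altogether $\mathbb Q(nD_n\le C\sqrt n\,2^{-J/8})\ge\frac12$, and the lemma follows. □

To get below $n^{-5/8}$ we perturb a configuration made of many small lattices. That this exponent can be beaten at all is due to Beck (1988). We need a well separated configuration, and give a direct construction based on the classical averaging over lattice rules.

**LEMMA 5.3.** *If $8\le q\le n^{1/100}$, then*
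$$\mathbb P(D_n\le C_4n^{-5/8}q^{-1/4})\ge(c/q^2)^n.$$

PROOF. Choose a prime $p\in[n^{1/3},2n^{1/3}]$, and put
$$\ell=\sqrt p,\qquad M=\lfloor\sqrt{n/p}\rfloor,\qquad n'=pM^2 .$$
Then $M$ is comparable to $\ell^2$, and $n-n'\le Cn^{2/3}$. Divide the square into $M^2$ equal squares, called patches.

*Step 1: the configuration.* For $1\le a<p$, consider the lattice $\{(i/p,ai/p)\bmod1:0\le i<p\}$ on the unit torus. Its dual is
$$\mathcal L_a=\{h\in\mathbb Z^2:h_1+ah_2\equiv0\pmod p\}.$$
A vector $h\notin p\mathbb Z^2$ belongs to $\mathcal L_a$ for at most one $a$. So at least half of the values of $a$ are *good*, in the sense that every nonzero vector of $\mathcal L_a$ is longer than $\ell/4$. The lattice itself, extended periodically, is a rotation of $p^{-1}\mathcal L_a$. For good $a$, its points are therefore more than $1/(4\ell)$ apart on the torus.

Fix a smooth probability density $\vartheta$ supported in the unit disc. Choose a good multiplier $a_P$ for each patch $P$. Identify $P$ with the unit torus and place the corresponding lattice in it. Displace each lattice point independently, modulo one, by $(q\ell)^{-1}$ times a vector with density $\vartheta$.

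This produces $n'$ independent points with disjoint supports. In the original scale, the supports are discs of radius $\rho=1/(q\ell M)$, possibly wrapped around the sides of their patches. Let $\bar\mu$ be the average of the laws of these points. We shall choose the multipliers so that
$$n'\|\bar\mu-\mu\|\le Cq^2n^{1/3}\log n. \tag{19}$$

*Step 2: choice of the multipliers.* For a unit vector $e$ put
$$S_P(e)=\sum_{h\in\mathcal L_{a_P}\setminus\{0\}}\frac{|\hat\vartheta(h/(q\ell))|}{1+|h\cdot e|}.$$
By the separation of $\mathcal L_{a_P}$ and the rapid decay of $\hat\vartheta$, we have $S_P(e)\le Cq^2$. If the $a_P$ are independent and uniform among the good values, then
$$\mathbb ES_P(e)\le\frac Cp\sum_{h\in\mathbb Z^2}\frac{|\hat\vartheta(h/(q\ell))|}{1+|h\cdot e|}+\sum_{h\in p\mathbb Z^2\setminus\{0\}}|\hat\vartheta(h/(q\ell))|\le\frac{Cq\log n}{\ell}.$$

Fix a $(1/\ell)$-net of $O(\ell)$ unit vectors which contains the coordinate directions. For two patches whose centers are at most $2/\ell$ apart, consider all patches within distance $C/M$ of the segment joining the centers. Call such a family a *row*. There are at most $M^4$ rows, and each has $O(\ell)$ members.

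For a fixed row and a fixed $e$, Chernoff's bound shows that
$$\sum_{P\text{ in the row}}S_P(e)\le Cq^2\log n \tag{20}$$
fails with probability at most $n^{-2}$, if $C$ is large. Since $M^4\ell=O(n^{3/2})$, we can fix multipliers for which (20) holds for all rows and all $e$ in the net.

*Step 3: proof of (19).* Both measures have densities, so it suffices to consider a convex polygon $A$ in the square. Divide its boundary into $O(\ell)$ arcs $\Gamma$ of length at most $1/\ell$, in such a way that all edge directions of $\Gamma$ are within $1/\ell$ of one net vector $e_\Gamma$. Each arc stays within $C/\ell^2$ of its chord. The patches which it meets therefore belong to a single row.

Let $A_P$ be the set $A\cap P$, rescaled to the unit torus. The Fourier series of the sum of the $p$ densities in $P$ gives
$$n'(\bar\mu-\mu)(A\cap P)=p\sum_{h\in\mathcal L_{a_P}\setminus\{0\}}\hat\vartheta\big(h/(q\ell)\big)\int_{A_P}e^{2\pi ih\cdot x}\,dx. \tag{21}$$
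This vanishes unless $\partial A$ meets $P$.

Use orthonormal coordinates $(s,y)$ with $s=h\cdot x/|h|$. By Green's formula, the integral in (21) equals $(2\pi i|h|)^{-1}\oint e^{2\pi i|h|s}\,dy$. Consider a part of $\partial A_P$ whose directions are within $1/\ell$ of $e$, and let $b$ be the minimum of $|h\cdot e'|$ over unit vectors with $|e'-e|\le1/\ell$.

The line integral over this part is always $O(1)$. If $b\ge1$, then $dy/ds$ is monotone and bounded in absolute value by $|h|/b$, so integration by parts gives $O(1/b)$. In both cases the line integral is at most
$$\frac C{1+b}\le\frac{C(1+|h|/\ell)}{1+|h\cdot e|}.$$
Since $p|h|^{-1}(1+|h|/\ell)\le5\ell$, this part contributes at most $C\ell S_P(e)$ to (21).

The boundary of $A_P$ consists of at most four segments parallel to the axes, and of a bounded number of subarcs of each $\Gamma$ which meets $P$. Summing (20) over the $O(\ell)$ arcs gives the bound $C\ell^2q^2\log n$. This is (19).

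*Step 4: fluctuations.* Let $Z_i$ be the unit mass at the $i$th point minus its law. We apply Lemma 2.1 with $m=\bar\mu$, $N=n$, $\Delta=n^{-0.63}$ and the above $\rho$, which is at least $cn^{-0.51}$.

By (19), $\|\bar\mu-\mu\|=o(\Delta)$. Since our brackets have convex endpoints, the bracketing hypothesis holds for $\delta\ge\Delta$. The first condition in (8) is immediate.

For the second, we count the supports which meet both a convex subset $A$ of the square and its complement. An unwrapped support of this kind lies within $2\rho$ of $\partial A$. This neighborhood is a difference of two convex sets and has area $O(\rho)$, so by (19) it contains $O(n\rho)$ supports. A wrapped support matters only in the $O(M)$ patches met by $\partial A$. Each coordinate of a lattice takes every value $i/p$ exactly once, so a patch has $O(\ell/q)$ wrapped supports. Their total number is $O(M\ell/q)=O(n\rho)$.

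It follows that, with probability at least $\frac34$,
$$\Big\|\sum_iZ_i\Big\|\le C\big(n^{1/2}\rho^{1/4}+n^{0.37}\big)\le Cn^{3/8}q^{-1/4}.$$
Complete the configuration with $n-n'$ independent uniform points. By Lemma 2.1 with $\rho=1$, they add at most $Cn^{1/3}$ to the unnormalized discrepancy, with probability at least $\frac34$. Together with (19), this shows that the whole configuration has discrepancy at most $C_4n^{-5/8}q^{-1/4}$ with probability at least $\frac12$.

*Step 5: volume.* The joint density of the configuration is at most $(C\rho^{-2})^{n'}$. So the successful configurations fill a set of volume at least $\frac12(c\rho^2)^{n'}$. Its images under permutations of the first $n'$ points are disjoint, because the supports are disjoint. Their union has volume at least
$$\tfrac12\,n'!\,(c\rho^2)^{n'}\ge(c/q^2)^n .\qquad\square$$

PROOF OF THEOREM 1.4. Singletons are convex, so $d_n\ge1/n$. Lemma 5.1 gives the first inequality in (7) for $t\ge n^{-2/3}$. For smaller admissible $t$ we have $n^{1/3}\le\Lambda\le n^3$, and the inequality follows by monotonicity in $t$.

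For the second inequality we distinguish three ranges.

If $t\ge2C_3n^{-5/8}$, apply Lemma 5.2 with the least $J$ for which $C_3n^{-1/2}2^{-J/8}\le t$. Then $2^J\le n$ and $2^J\le Cn\Lambda$. This suffices, since $\Lambda$ is bounded in this range.

If $C_4n^{-5/8-1/400}\le t<2C_3n^{-5/8}$, apply Lemma 5.3 with $q=\max(8,C_4^4\Lambda^{1/2})$. Here $\Lambda$ is bounded below, so $\log(q^2/c)\le C\log(1+\Lambda)$.

Finally, let $2d_n\le t<C_4n^{-5/8-1/400}$, so that $\Lambda\ge cn^{1/50}$. Moving every point by at most $\eta$ changes the discrepancy by at most $C\eta$, as one sees by passing to inner and outer parallel sets. In particular, $d_n$ is attained by some configuration $(x_i)$ in the closed square. If $|X_i-x_i|\le c/n$ for all $i$, then $D_n\le2d_n$. This event has probability at least $(c/n^2)^n\ge\exp(-Cn\log\Lambda)$. □
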